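\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\agg}{\mathcal{A}}

\title{The 2-Aggregation Rank and the Split Rank are Polynomial\\
in the Input Size for Pure Integer Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that the $k$-aggregation closure of a
packing or covering integer program is a polyhedron. We ask how many times this
closure has to be taken in order to reach the integer hull. For $k=1$ the number
can be exponential in the input size, already with three variables. We prove that
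for $k\geq 2$ it is always polynomial. This follows from a theorem on split cuts:
every system $Ax\leq b$ with integer data in $n$ integer variables, bounded or
not, has split rank $O(n^4\log(2n\Delta))$, where $\Delta\geq1$ bounds the
subdeterminants of $A$. For rational mixed-integer linear programs with a finite
optimum, where the split rank can be infinite, we prove that the bounds given by
the iterated split closures converge geometrically. With $m$ constraints, $n$
integer variables and one continuous variable, the asymptotic cost is
$O(n^2\log(2m))$ rounds per bit of accuracy, and an example with $2n+3$
constraints requires $\Omega(n^2)$.
\end{abstract}

\section{Introduction}

Consider an integer program (IP) over the integer points of
\[
Q=\{x\in\R^n \,:\, x\geq 0 \text{ and } Ax\leq b\},
\]
where $A\in\Z^{m\times n}$ and $b\in\Z^m$. It is a \emph{packing} IP if $A\geq0$
and $b>0$, and a \emph{covering} IP if $A\leq 0$ and $b<0$. Its
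\emph{$k$-aggregation closure} is
\[
\agg_k(Q):=\bigcap_{\Lambda\in\R^{m\times k}_+}
\conv\{x\in\Z^n_+ \,:\, \Lambda^TAx\leq\Lambda^Tb\}.
\]
By Farkas' lemma, we obtain the same set if $\Lambda^TAx\leq\Lambda^Tb$ ranges
over all systems of $k$ inequalities valid for $Q$. In this form the definition
applies to every convex subset of $\R^n_+$, and it is monotone under inclusion.
The \emph{$k$-aggregation rank} of $Q$ is the least $t$ such that the $t$-th
iterate $\agg_k^t(Q)$ equals the integer hull $Q_I:=\conv(Q\cap\Z^n)$.

These notions are due to Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{Bodur},
who bounded the rank of packing and covering IPs from below in terms of the
integrality gap. Pashkovich, Poirrier and Pulyassary~\cite{PPP} proved that
$\agg_k(Q)$ is a polyhedron for packing and covering IPs; see
also~\cite{DGLZ,Zhu}. Hence the iterates form a sequence of linear relaxations.
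This sequence reaches $Q_I$ because aggregation cuts include the
Chv\'atal-Gomory cuts~\cite{Chvatal,Schrijver}. The Chv\'atal rank, however, can
be exponential in the input size even in the plane, and so this argument gives
only an exponential bound on the length of the sequence.

For $k\geq 2$, aggregation cuts also include the \emph{split cuts} of Cook, Kannan
and Schrijver~\cite{CKS}; see Basu and Jiang~\cite{BasuJiang}. Ranks are well
understood for $0/1$ variables. There, the split rank is at most
$n$~\cite{Balas}, and linear lower bounds hold for much stronger
closures~\cite{DashDubey}. The Chv\'atal rank is $O(n^2\log n)$~\cite{ES} and can
be $\Omega(n^2)$~\cite{RS}, and Del Pia~\cite{DelPia} recently removed the
logarithm. Much less is known for general integer variables, unless one changes
the formulation by writing the variables in binary. In the plane, split cuts give
a polynomial-time algorithm~\cite{Plane}. In dimension three, the split rank can
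grow with the logarithm of the data~\cite{Reverse}. The general upper bounds that
we know of are those for the Chv\'atal rank~\cite{CGST,CCT}, which are
exponential. With continuous variables the split rank can be
infinite~\cite{CKS}. Owen and Mehrotra~\cite{OM} and Del Pia and
Weismantel~\cite{DPW} proved that the split closures nevertheless converge to the
mixed-integer hull. We are not aware of an earlier polynomial bound on the speed
of this convergence.

Here, we prove polynomial bounds in both settings. Let $\Delta=\Delta(A)$ be the
maximum of $1$ and the absolute values of the subdeterminants of $A$. By
Hadamard's inequality, $\log\Delta$ is polynomial in the input size. For a
rational mixed-integer program with $N$ variables, $n$ of them integer, an
integer objective vector $c$ and a finite optimum,
\[
O\big(nN\log(2m)\,\log(2N\Delta\|c\|_1/\varepsilon)\big)
\]
rounds of split cuts give the optimal value up to an additive error
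$\varepsilon\leq 1$ (Theorem~\ref{thm:mixed}). For $N=n+1$, the coefficient of
$\log(1/\varepsilon)$ is best possible up to the factor $\log(2m)$
(Theorem~\ref{thm:mixed_lower}). For a pure IP, the split rank and the
$k$-aggregation rank with $k\geq2$ are $O(n^4\log(2n\Delta))$, whatever the signs
of the coefficients, the right-hand side and the number of rows
(Theorems~\ref{thm:split} and~\ref{thm:agg}). For packing and covering IPs, the
rank can be exponential when $k=1$ (Theorem~\ref{thm:one}), and for each fixed
$k$ the logarithmic dependence on the coefficients is necessary once $n$ is large
enough (Theorem~\ref{thm:lower}). Thus a second row makes the rank polynomial,
and no fixed number of rows makes it independent of the data. All of these bounds
count rounds of closures, not individual cuts.

\section{Our Technique}

The classical rank bounds proceed by induction over faces, and they lower the
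right-hand side of an inequality by one unit at a time. We use a potential
function instead, similar to those of interior-point methods~\cite{Karmarkar}.

Suppose that we wish to derive $y(x)\leq 0$, where $y$ is affine. We enlarge the
polyhedron slightly and take a self-concordant barrier $\Phi$ for the enlarged
set. Our potential is the supremum of
\[
\ln y(x)+\frac{\Phi(x)}{2N}
\]
over the points of the current closure with $y(x)>0$. At any such point, the
Hessian of $\Phi$ and the function $y$ define an ellipsoid without mixed-integer
points. A transference argument gives a split that contains a scaled copy of this
ellipsoid. If the point survives this split, then it is the midpoint of a long
segment in the current closure, and the potential is noticeably larger at one end
of that segment. Hence every round lowers the potential by an inverse polynomial.
To bound the initial value, we pass to a minimal infeasible subsystem, in which
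all slacks are bounded in terms of $\Delta$.

For the lower bound with $k\geq 2$ we reverse this argument. We take a pyramid
over a simplex without interior lattice points, in a lattice where all splits are
thin, and show that a barrier-shaped cap below the apex shrinks slowly.

\section{Mixed-Integer Programs}
\label{sect:mixed}

Let $n\geq1$, $d\geq0$, $N=n+d$ and $S=\Z^n\times\R^d$. A \emph{split} is a set
\[
\Sigma=\{x\in\R^N \,:\, v_0<v^Tx<v_0+1\},\qquad
v\in\Z^n\times\{0\}^d,\quad v\neq0,\quad v_0\in\Z.
\]
The \emph{split closure} of a convex set $K$ is
$K':=\bigcap_\Sigma\conv(K\setminus\Sigma)$. We write $K^{(0)}:=K$ and
$K^{(t+1)}:=(K^{(t)})'$. If $K$ is a rational polyhedron, then each set
$\conv(K\setminus\Sigma)$ is closed and $K'$ is a rational
polyhedron~\cite{Averkov,CKS}.

We begin with the rate of convergence, from which all our upper bounds follow.

\begin{theorem}\label{thm:mixed}
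Let $P=\{x\in\R^N : Ax\leq b\}$ with $A\in\Z^{m\times N}$, $b\in\Z^m$ and
$m\geq 1$. Let $\Delta=\Delta(A)$ and $\tau:=768\,nN\ln(2m+2)$.
\begin{enumerate}[(i)]
\item Suppose that $c\in\Z^N\setminus\{0\}$, that
$z^\star=\max\{c^Tx : x\in P\cap S\}$ exists, and that $0<\varepsilon\leq1$. Then
$c^Tx\leq z^\star+\varepsilon$ is valid for $P^{(t)}$ whenever
$t\geq\tau\ln(2N\Delta\|c\|_1/\varepsilon)$.
\item If $P\cap S=\emptyset$, then $P^{(t)}=\emptyset$ whenever
$t\geq\tau\ln(2N\Delta)$.
\end{enumerate}
If $d=0$, then $m$ can be replaced by $\min\{m,2^n\}$ in the definition of $\tau$.
\end{theorem}

The first lemma supplies the splits. It is a variant of transference theorems of
H{\aa}stad~\cite{Hastad} and Banaszczyk~\cite{Ban93,Ban95}, and the proof uses
Banaszczyk's method.

\begin{lemma}\label{lem:split}
Let $q$ be a positive semidefinite quadratic form on $\R^N$, let
$x^\star\in\R^N$, and let $\ell_1,\ldots,\ell_M$ be linear forms with
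$\ell_j(h)^2\leq q(h)$ for all $h$ and $j$. Suppose that every $z\in S$ satisfies
$\ell_j(z-x^\star)\geq1$ for some $j$. Then there is a split that contains all
points $x^\star+h$ with
\[
q(h)<\frac{1}{2n\ln(2M)}\,.
\]
\end{lemma}
\begin{proof}
First, let $d=0$ and let $q$ be positive definite. Put $R^2:=\ln(2M)/\pi$ and
choose coordinates in which $q(h)=|h|^2/R^2$, where $|\cdot|$ is the Euclidean
norm. Then $\Z^n$ becomes a lattice $\Gamma$, the integer linear forms become its
dual lattice $\Gamma^*$, and $\ell_j(h)=u_j^Th/R$ with $|u_j|\leq1$. Let
$\rho(x):=e^{-\pi|x|^2}$, and let $\rho(X)$ denote the sum of $\rho$ over a
discrete set $X$. Choose $v\in\Gamma^*$ at random with probability proportional
to $\rho(v)$. Poisson summation gives, for every $x$,
\begin{equation}\label{eq:poisson}
\frac{\rho(\Gamma-x)}{\rho(\Gamma)}=\E\cos(2\pi v^Tx)\leq1.
\end{equation}
It also gives
$\sum_{w\in\Gamma^*}\rho(w/s)=s^n\det(\Gamma)\sum_{z\in\Gamma}\rho(sz)$ for $s>0$.
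The last sum decreases in $s$, so taking logarithmic derivatives at $s=1$ yields
$\E|v|^2\leq n/(2\pi)$.

If $u_j^T(z-x^\star)\geq R$, then
$\rho(z-x^\star-Ru_j)\geq e^{\pi R^2}\rho(z-x^\star)=2M\rho(z-x^\star)$. By the
hypothesis and~\eqref{eq:poisson},
\[
\rho(\Gamma-x^\star)\leq\frac1{2M}\sum_{j=1}^M\rho(\Gamma-x^\star-Ru_j)
\leq\frac12\rho(\Gamma).
\]
Thus $\E\cos(2\pi v^Tx^\star)\leq1/2$. Since
$1-\cos(2\pi s)\leq2\pi^2\dist(s,\Z)^2$, we get
\[
\E\dist(v^Tx^\star,\Z)^2\geq\frac1{4\pi^2}\geq\frac{\E|v|^2}{2\pi n}\,.
\]
The vector $v=0$ contributes nothing to either expectation. Hence some nonzero
$v\in\Gamma^*$ has $\dist(v^Tx^\star,\Z)\geq|v|/\sqrt{2\pi n}$. The bound on
$q(h)$ in the statement means that $|h|<1/\sqrt{2\pi n}$, and then
$|v^Th|<\dist(v^Tx^\star,\Z)$. So $v$ defines the required split.

Next, let $d$ be arbitrary and let $q$ be positive definite. Write $\bar h$ for
the first $n$ coordinates of $h$. Among the vectors with a given $\bar h$, let
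$J\bar h$ be the one that minimizes $q$. The map $J$ is linear, and
$x^\star+J(z-\bar x^\star)\in S$ for all $z\in\Z^n$. We apply the first case to
$q\circ J$, $\bar x^\star$ and the forms $\ell_j\circ J$. The resulting split
works because $q(J\bar h)\leq q(h)$.

Finally, if $q$ is singular, we apply the above to $q(h)+s|h|^2$ for $0<s\leq1$.
All the resulting splits contain a fixed ball around $x^\star$, so there are only
finitely many of them. A split that occurs for arbitrarily small $s$ has the
required property.
\end{proof}

Now let
\[
G=\{x\in\R^N \,:\, a_i^Tx<\beta_i \text{ for all } i\in I\}
\]
be nonempty, where $|I|\leq m$. Every open convex set in $\R^N$ that contains no
line has a self-concordant barrier with parameter $N$, namely the universal
barrier~\cite{NN,LeeYue}. We apply this to $G$ modulo its lineality space. We
obtain a smooth convex function $\Phi:G\to\R$ with the following standard
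properties~\cite[Sections~4.1 and~4.2]{Nesterov}, where $x\in G$ and
$\|h\|_x:=(h^T\nabla^2\Phi(x)h)^{1/2}$.
\begin{enumerate}[(B1)]
\item If $\|h\|_x<1$, then $x+h\in G$.
\item If $x+h\in G$, then
$\Phi(x+h)\geq\Phi(x)+\nabla\Phi(x)^Th+\|h\|_x-\ln(1+\|h\|_x)$.
\item We have $|\nabla\Phi(x)^Th|\leq\sqrt N\,\|h\|_x$.
\end{enumerate}
Define
\[
g(x):=e^{-\Phi(x)/(2N)}\qquad\text{and}\qquad
\theta:=\frac1{384\,nN\ln(2m+2)}=\frac2\tau\,.
\]
Property (B3) says that $g^2$ is concave. In the next two lemmas, $y$ is an affine
function on $\R^N$ with $y\leq0$ on $G\cap S$.

\begin{lemma}\label{lem:contract}
Let $K\subseteq G$ be convex and let $s>0$. If $y\leq sg$ on $K$, then
$y\leq e^{-\theta}sg$ on $K'$.
\end{lemma}
\begin{proof}
It is enough to consider $x^\star\in K'$ with $y(x^\star)>0$. Define linear forms
$\ell_0$ and $\ell_i$, $i\in I$, by
\[
y(x^\star+h)=y(x^\star)\,(1-\ell_0(h)),\qquad
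\ell_i(h)=\frac{a_i^Th}{\beta_i-a_i^Tx^\star}\,,
\]
and let $q(h):=\|h\|_{x^\star}^2+\ell_0(h)^2$. By (B1), we have
$|\ell_i(h)|\leq\|h\|_{x^\star}$ for $i\in I$. Every $z\in S$ has $y(z)\leq0$ or
lies outside $G$, so one of these at most $m+1$ forms is at least $1$ at
$z-x^\star$. Put
\[
r^2:=\frac1{4n\ln(2m+2)}\,,
\]
so that $r\leq1/2$ and $\theta=r^2/(96N)$. By Lemma~\ref{lem:split}, some split
$\Sigma$ contains all points $x^\star+h$ with $q(h)\leq r^2$. The set
$K\setminus\Sigma$ is a union of two convex sets, and its convex hull contains
$x^\star$. Hence $x^\star$ is an inner point of a segment with both ends in
$K\setminus\Sigma$. Shortening this segment, we find $h$ with $q(h)=r^2$ and
$x^\star\pm h\in K$.

Let
\[
\lambda:=\|h\|_{x^\star},\qquad\kappa:=-\ell_0(h),\qquad
\gamma:=\frac{\nabla\Phi(x^\star)^Th}{2N},\qquad
\omega:=\frac{y(x^\star)}{s\,g(x^\star)}\,.
\]
Then $\lambda^2+\kappa^2=r^2$, and $|\gamma|\leq\lambda/(2\sqrt N)$ by (B3). Since
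$\lambda\leq1/2$, we have $\lambda-\ln(1+\lambda)\geq\lambda^2/3$. Thus (B2) and
the inequalities $y(x^\star\pm h)\leq s\,g(x^\star\pm h)$ give
\begin{equation}\label{eq:twosides}
\omega\,(1\pm\kappa)\leq\exp\Big(\mp\gamma-\frac{\lambda^2}{6N}\Big).
\end{equation}
If $\lambda\geq r/2$, we average these two inequalities and use
$\cosh\gamma\leq e^{\gamma^2/2}$ to obtain
\[
\omega\leq\exp\Big(\frac{\lambda^2}{8N}-\frac{\lambda^2}{6N}\Big)
=\exp\Big(-\frac{\lambda^2}{24N}\Big)\leq e^{-\theta}.
\]
If $\lambda<r/2$, then $|\kappa|>3r/4$ and $|\gamma|\leq r/4$. As
$\ln(1+3r/4)\geq r/2$, one of the inequalities~\eqref{eq:twosides} gives
\[
\omega\leq\frac{e^{r/4}}{1+3r/4}\leq e^{-r/4}\leq e^{-\theta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:converge}
Let $K\subseteq G$ be convex and let $0<\eta\leq B$. Suppose that every $x\in K$
with $y(x)>0$ satisfies $y(x)\leq B$ and $\eta\leq\beta_i-a_i^Tx\leq B$ for all
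$i\in I$. Then $y\leq B\sqrt{B/\eta}\,e^{-\theta t}$ on $K^{(t)}$.
\end{lemma}
\begin{proof}
Fix $x^\star\in K^{(t)}$ with $y(x^\star)>0$, and let $x\in K$ have $y(x)>0$. For
$0<\alpha<\eta/B$, the point $(x-\alpha x^\star)/(1-\alpha)$ has positive slacks
and so lies in $G$. Since $g^2$ is concave and positive,
$g(x)^2\geq\alpha g(x^\star)^2$. Therefore $g(x)\geq\sqrt{\eta/B}\,g(x^\star)$.
It follows that $y\leq sg$ on $K$, where $s:=B\sqrt{B/\eta}/g(x^\star)$. We apply
Lemma~\ref{lem:contract} $t$ times and evaluate at $x^\star$.
\end{proof}

It remains to choose $G$ so that $B$ and $1/\eta$ are not too large. The next
lemma uses the decomposition behind the proximity theorem of Cook, Gerards,
Schrijver and Tardos~\cite{CGST}.

\begin{lemma}\label{lem:slack}
Let $C$ be an integer matrix with $N$ columns and let $f$ be a real vector.
Suppose that $Cx\leq f$ has no solution in $S$, while every proper subsystem has
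one. Then every real solution $x$ satisfies $f_i-C_ix\leq N\Delta(C)$ for all
rows $i$.
\end{lemma}
\begin{proof}
Let $w\in S$ satisfy all rows except row $i$. Consider the vectors in the column
space of $C$ whose entries are zero or have the same sign as the corresponding
entries of $C(x-w)$. They form a pointed cone of dimension at most $N$. By
Cramer's rule, applied to a column basis of $C$, each extreme ray is spanned by a
vector $Cu$ with $u\in\Z^N$ and $\|Cu\|_\infty\leq\Delta(C)$. Hence
$C(x-w)=\sum_j\mu_jCu_j$ for at most $N$ such vectors and numbers $\mu_j\geq0$.

Let $w':=w+\sum_j\lfloor\mu_j\rfloor u_j\in S$. Every entry of $Cw'$ lies between
the corresponding entries of $Cw$ and $Cx$. So $w'$ satisfies all rows other than
row $i$, and it must violate row $i$. Thus $f_i<C_iw'\leq C_ix+N\Delta(C)$.
\end{proof}

\begin{lemma}\label{lem:inflate}
In the setting of Theorem~\ref{thm:mixed}, let $0<\eta<1/(N\Delta)$ and let
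$x\in S$ satisfy $Ax\leq b+\eta\one$. Then $P\cap S\neq\emptyset$. Moreover, if
$c$ and $z^\star$ are as in part (i), then
$c^Tx\leq z^\star+\eta N\Delta\|c\|_1$.
\end{lemma}
\begin{proof}
Write $x=(x_1,x_2)$, $A=(A_1\ A_2)$ and $c=(c_1,c_2)$ according to the integer and
continuous variables, and let $f:=b-A_1x_1\in\Z^m$. Each extreme ray of
$\{\lambda\geq0 : \lambda^TA_2=0\}$ is spanned by an integer vector $\lambda$ with
$\|\lambda\|_1\leq(d+1)\Delta\leq N\Delta$. The integer $\lambda^Tf$ is at least
$-\eta\|\lambda\|_1>-1$, so it is nonnegative. By Farkas' lemma, $A_2w\leq f$ has
a solution, and thus $P\cap S\neq\emptyset$.

The linear program $\max\{c_2^Tw : A_2w\leq f\}$ has value at most
$z^\star-c_1^Tx_1$. By Cramer's rule, a basic optimal dual solution $\mu$ has
$\|\mu\|_1\leq N\Delta\|c\|_1$. Hence
\[
c^Tx=c_1^Tx_1+\mu^TA_2x_2\leq c_1^Tx_1+\mu^Tf+\eta\|\mu\|_1
\leq z^\star+\eta N\Delta\|c\|_1.\qedhere
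\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
For (i), let $B:=N\Delta\|c\|_1$, $\eta:=\varepsilon/(4B)$ and
$y(x):=c^Tx-z^\star-\varepsilon/2$. By Lemma~\ref{lem:inflate}, the system
$Ax\leq b+\eta\one$, $y(x)\geq0$ has no solution in $S$. Take a minimal subsystem
with this property. It includes $y(x)\geq0$ because $P\cap S\neq\emptyset$. Let
$I$ index its other rows, and let
\[
G:=\{x \,:\, A_ix<b_i+\eta\text{ for all }i\in I\}\supseteq P.
\]
Then $y\leq0$ on $G\cap S$. The subdeterminants of the subsystem are at most
$\Delta\|c\|_1$ in absolute value. So, by Lemma~\ref{lem:slack}, the hypotheses of
Lemma~\ref{lem:converge} hold for $K=P$. Since
$\theta t\geq2\ln(2B/\varepsilon)$, on $P^{(t)}$ we have
\[
y\leq\frac{2B^2}{\sqrt\varepsilon}\cdot\frac{\varepsilon^2}{4B^2}
\leq\frac\varepsilon2\,.
\]

For (ii), we may assume that $P\neq\emptyset$. Let $B:=N\Delta$, let
$\eta:=1/(2B)$, and let $y$ be the constant function $1$. By
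Lemma~\ref{lem:inflate}, $Ax\leq b+\eta\one$ has no solution in $S$. We define $G$
from a minimal subsystem as before. Lemmas~\ref{lem:slack} and~\ref{lem:converge}
show that $y\leq\sqrt2B^2/(4B^2)<1$ on $P^{(t)}$, so $P^{(t)}$ is empty.

If $d=0$, then by Doignon's theorem~\cite{Doignon} a minimal system without
integer solutions has at most $2^n$ rows. As $m$ entered $\theta$ only through the
bound $|I|\leq m$, the last claim follows.
\end{proof}

\section{Pure Integer Programs}
\label{sect:pure}

From now on $d=0$, unless stated otherwise. The \emph{split rank} of $P$ is the
least $t$ with $P^{(t)}=P_I$. We can now state the main result of the paper.

\begin{theorem}\label{thm:split}
For all $A\in\Z^{m\times n}$ and $b\in\Z^m$, the split rank of
$P=\{x\in\R^n : Ax\leq b\}$ is
\[
O\big(n^3\,\min\{n,\log(2m)\}\,\log(2n\Delta(A))\big).
\]
In particular, the split rank of a rational polyhedron is bounded by a polynomial
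in the encoding size of its defining system.
\end{theorem}
\begin{proof}
If $P_I=\emptyset$, we use Theorem~\ref{thm:mixed}(ii). Otherwise, by a theorem of
Cook, Gerards, Schrijver and Tardos~\cite{CGST} (see
also~\cite[Theorem~17.4]{Schrijver}), $P_I$ is defined by inequalities
$c^Tx\leq z^\star$ with $c\in\Z^n\setminus\{0\}$ and
$\|c\|_\infty\leq n^{2n}\Delta^n$. We may take $z^\star$ to be the maximum of
$c^Tx$ over $P\cap\Z^n$, which is an integer. Since
$\ln(4n\Delta\|c\|_1)=O(n\log(2n\Delta))$, Theorem~\ref{thm:mixed}(i) shows that
all inequalities $c^Tx\leq z^\star+1/2$ are valid for $P^{(t)}$, for some $t$
within the stated bound. The split $z^\star<c^Tx<z^\star+1$ then shows that
$c^Tx\leq z^\star$ is valid for $P^{(t+1)}$.
\end{proof}

The link with aggregation is the following known observation;
see~\cite{BasuJiang}.

\begin{lemma}\label{lem:tworows}
If $P\subseteq\R^n_+$ is a rational polyhedron and $k\geq2$, then
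$\agg_k(P)\subseteq P'$.
\end{lemma}
\begin{proof}
The case $P=\emptyset$ is clear. Let $\Sigma$ be the split given by $(v,v_0)$, and
let $c^Tx\leq\delta$ be valid for $P\setminus\Sigma$. If $P$ has a point with
$v^Tx\leq v_0$, then by duality $c^Tx-\alpha(v^Tx-v_0)\leq\delta$ is valid for $P$
for some $\alpha\geq0$. Otherwise, $v^Tx\geq v_0+\alpha$ is valid for $P$ for some
$\alpha>0$. In both cases, a single inequality valid for $P$ implies
$c^Tx\leq\delta$ on the side $v^Tx\leq v_0$. The same holds on the side
$v^Tx\geq v_0+1$. Every integer point lies on one of the two sides, so
$c^Tx\leq\delta$ is valid for $\agg_k(P)$. Since $\conv(P\setminus\Sigma)$ is
closed, it contains $\agg_k(P)$.
\end{proof}

By induction and monotonicity, $Q_I\subseteq\agg_k^t(Q)\subseteq Q^{(t)}$ for all
$t$ and all $k\geq2$. Appending the rows $x\geq0$ to $A$ does not change $\Delta$.
Hence Theorem~\ref{thm:split} yields the following.

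\begin{theorem}\label{thm:agg}
For all $A\in\Z^{m\times n}$, $b\in\Z^m$ and $k\geq2$, the $k$-aggregation rank of
$Q=\{x\in\R^n_+ : Ax\leq b\}$ is
\[
O\big(n^3\,\min\{n,\log(m+n)\}\,\log(2n\Delta(A))\big).
\]
This holds in particular for all packing and covering IPs.
\end{theorem}

\section{Packing and Covering Integer Programs}
\label{sect:lower}

We turn to lower bounds. The first lemma lets us construct examples without
attention to signs. Let $P=\{z\in\R^N : Cz\leq f\}$ be a polytope with integer
data and $|C_{ij}|\leq M$, where $M\geq1$, and let $Z\subseteq\Z^N$ be finite. We
say that a convex set $K$ \emph{$k$-protects} a point $z^\star$ if, for any $k$
inequalities valid for $K$, the point $z^\star$ is in the convex hull of the
points of $Z$ that satisfy them.

\begin{lemma}\label{lem:embed}
There are a packing IP and a covering IP with $N+1$ variables, one more row than
$C$, and matrix entries at most $2M$ in absolute value, each with the following
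property. For every $k$ there are convex sets $K_t\subseteq\R^N$, $t\geq0$, such
that $K_0=P$, every $K_t$ contains $P_I$, and $K_{t+1}$ contains all points
$k$-protected by $K_t$. Moreover, if $K_t\neq P_I$, then the $k$-aggregation rank
of the IP is larger than $t$.
\end{lemma}
\begin{proof}
Let $D>\|f\|_\infty$ be an integer with $D\geq\|z\|_1$ for all $z\in P\cup Z$. The
map $\iota(z):=(z+D\one,\,D-\one^Tz)$ sends $\Z^N$ onto the integer points of the
hyperplane $\one^Tx=(N+1)D$, and it sends $P\cup Z$ into $\R^{N+1}_+$. On this
hyperplane, $C_iz\leq f_i$ reads $\sum_{j\leq N}C_{ij}(x_j-D)\leq f_i$.

For the packing IP, we take the row $\one^Tx\leq(N+1)D$ and add $M$ times this row
to each of the above inequalities. For the covering IP, we do the same with the
row $-\one^Tx\leq-(N+1)D$. By the choice of $M$ and $D$, the coefficients and
right-hand sides have the required signs. In both cases, the hyperplane defines a
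face of the resulting polyhedron $Q$, and this face is $\iota(P)$. Therefore
$\iota^{-1}(Q_I)=P_I$.

Let $K_t:=\iota^{-1}(\agg_k^t(Q))$. Inequalities valid for $\agg_k^t(Q)$ pull back
to inequalities valid for $K_t$, and $\iota(Z)\subseteq\Z^{N+1}_+$. This gives all
the claims.
\end{proof}

For $k=1$, the classical example for the Chv\'atal rank
(see~\cite[Chapter~23]{Schrijver}) carries over.

\begin{theorem}\label{thm:one}
For every integer $H\geq1$, there are a packing IP and a covering IP with three
variables, four rows and data of size $O(H^2)$ in absolute value, whose
$1$-aggregation rank is at least $2H$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:embed} to
\[
P=\{z\in\R^2 \,:\, 0\leq z_2\leq2Hz_1,\ z_2\leq2H(1-z_1)\},\qquad
Z=\{0,1\}\times\{0,\ldots,2H\},
\]
with $M=2H$ and $D=2H+1$. Here $P_I$ is the segment from $(0,0)$ to $(1,0)$, and
$(1/2,H)\in P$. Suppose that $(1/2,j/2)\in K_t$ for an integer $j$ with
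$1\leq j\leq2H$, and consider an inequality valid for $K_t$. Let $i$ be the
largest number in $\{0,\ldots,j-1\}$ such that $(0,i)$ satisfies it. Then
$(1,j-1-i)$ satisfies it too. Indeed, this is clear if $i=j-1$. Otherwise
$(0,i+1)$ violates the inequality, while the midpoint of $(0,i+1)$ and $(1,j-1-i)$
lies in $K_t$. Hence $K_t$ $1$-protects $(1/2,(j-1)/2)$. By induction,
$(1/2,1/2)\in K_{2H-1}$.
\end{proof}

For larger $k$ we have the following bound.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ with the following property. For all integers $k\geq1$,
$n\geq C_0k^2$ and $H\geq n^4$, there are a packing IP and a covering IP with
$n+2$ variables, $2n+4$ rows and matrix entries at most $2n\cdot n!\cdot H$ in
absolute value, whose $k$-aggregation rank is at least
\[
\frac{n^2\log_2H}{C_0\,k^2}\,.
\]
\end{theorem}

We give no bound on the right-hand sides of these programs. Since
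Theorem~\ref{thm:agg} does not depend on them either, the two theorems together
show the following. For fixed $k\geq2$ and a fixed, sufficiently large number of
variables, the largest $k$-aggregation rank of a packing or covering IP with
matrix entries at most $\alpha$ in absolute value is $\Theta(\log\alpha)$.

To prove Theorem~\ref{thm:lower}, we first show that wide ellipsoids protect their
centers. The \emph{half-width} of an ellipsoid $E$ with center $z^\star$ in
direction $w$ is $\max_{z\in E}w^T(z-z^\star)$. We use Banaszczyk's flatness
theorem~\cite{Ban93}: if an ellipsoid in $\R^j$ has no point of a lattice in its
interior, then it has half-width at most $j/2$ in the direction of some nonzero
dual lattice vector.

\begin{lemma}\label{lem:protect}
Let $k<N$ and let $\mathcal E$ be a compact family of full-dimensional ellipsoids
in $\R^N$, each with half-width at least $2k$ in every nonzero integer direction.
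Then there is a finite set $Z\subseteq\Z^N$ for which every $E\in\mathcal E$
$k$-protects its center.
\end{lemma}
\begin{proof}
Fix $E\in\mathcal E$ with center $z^\star$, a subspace $V$ of dimension $N-k$, and
a unit vector $c$. We claim that there is
\begin{equation}\label{eq:witness}
z\in\Z^N\cap(\inte E+V)\quad\text{with}\quad c^T(z-z^\star)>0.
\end{equation}
The set $\{z\in\inte E : c^T(z-z^\star)>0\}$ contains an open ellipsoid $E'$ that
is a copy of $\inte E$ scaled by $1/2$. By Kronecker's theorem, the closure of
$V+\Z^N$ is $V'+\Z^N$, where $V'$ is the smallest rational subspace containing
$V$. The quotient $\R^N/V'$ has dimension at most $k$, and the image of $E'$ has
half-width at least $k$ in all nonzero dual lattice directions. By the flatness
theorem, $E'$ meets $V'+\Z^N$. As $E'$ is open, it meets $V+\Z^N$. So $E'+V$
contains an integer point $z$.

If $c$ is orthogonal to $V$, this proves the claim. Otherwise, take $u\in V$ with
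$c^Tu>0$. By Dirichlet's theorem, there are arbitrarily large multiples of $u$
that are arbitrarily close to integer vectors. Adding a suitable such integer
vector to $z$ gives~\eqref{eq:witness}.

For fixed $z$, condition~\eqref{eq:witness} is open in $(E,V,c)$, and these triples
form a compact space. Hence a finite set $Z$ contains a suitable $z$ for every
triple. By separation, $z^\star\in\conv(Z\cap(E+V))$ for all $E$ and $V$. Finally,
any $k$ inequalities valid for $E$ are valid for $E+V$, where $V$ is an
$(N-k)$-dimensional subspace orthogonal to their normals.
\end{proof}

Next we need a simplex without interior lattice points that is wide in a robust
sense. We adapt a counting argument of Kantor~\cite{Kantor}. Let
$T:=\conv\{0,e_1,\ldots,e_n\}$ and $L:=n/20000$.

\begin{lemma}\label{lem:lattice}
For $n\geq20000$, there are a prime $p\leq n!/2$ and a vector
$a\in\{0,\ldots,p-1\}^n$ with $a_1=1$ such that the lattice
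$\Gamma:=\Z^n+\Z a/p$ has the following properties.
\begin{enumerate}[(i)]
\item The interior of $T$ contains no point of $\Gamma$.
\item If $w\in\Gamma^*\setminus\{0\}$ and $\delta\in(0,1]^n$ with
$\prod_i\delta_i\geq e^{-2n}$, then $\sum_i\delta_i^2w_i^2\geq L^2n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a prime $p$ between $n!/4$ and $n!/2$, and choose $a$ uniformly at random
modulo $p$. For $j=1,\ldots,p-1$, the vector $ja$ is uniform modulo $p$. So the
fractional part of $ja/p$ lies in the interior of $T$ with probability
$\binom{p-1}{n}/p^n\leq1/n!$. Thus (i) fails with probability less than $1/2$.

Let $W$ be the set of all $w\in\Z^n$ with $\prod_i(1+|w_i|/L)\leq e^{3n}$. Then
\[
|W|\leq e^{6n}\Big(\sum_{j\in\Z}(1+|j|/L)^{-2}\Big)^n\leq(3e^6L)^n
\leq\Big(\frac n{4e}\Big)^n\leq\frac p4\,.
\]
We have $\Gamma^*=\{w\in\Z^n : a^Tw\equiv0\pmod p\}$, and the entries of every
$w\in W$ are at most $Le^{3n}<p$ in absolute value. So each nonzero $w\in W$ lies
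in $\Gamma^*$ with probability $1/p$. Hence there is a choice of $a$ for which (i)
holds and $W\cap\Gamma^*=\{0\}$. Since $e_1\in W$, we have $a_1\not\equiv0$, and we
may scale $a$ modulo $p$ so that $a_1=1$.

For $w$ and $\delta$ as in (ii), we get
\[
e^{3n}<\prod_i\Big(1+\frac{|w_i|}L\Big)
\leq\prod_i\frac1{\delta_i}\Big(1+\frac{\delta_i|w_i|}L\Big)
\leq\exp\Big(2n+\frac1L\sum_i\delta_i|w_i|\Big).
\]
Thus $\sum_i\delta_i|w_i|>Ln$, and (ii) follows from the Cauchy-Schwarz
inequality.
\end{proof}

Our example is a pyramid on top of the prism $T\times[-H,0]$, in the spirit of the
examples in~\cite{CKS,Reverse}. For an integer $H\geq1$, let
\[
P_H:=\{(x,y)\in T\times\R \,:\, -H\leq y\leq2H(1-\one^Tx)\text{ and }
y\leq2nHx_i\text{ for all }i\}.
\]
It has $2n+3$ defining inequalities and contains $(o,H)$, where $o:=\one/(2n)$. By
Lemma~\ref{lem:lattice}(i), all points of $P_H$ with $x\in\Gamma$ have $y\leq0$.
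So the prism is the convex hull of the points of $P_H$ in $\Gamma\times\Z$, and
also of those in $\Gamma\times\R$.

Assume that $n\geq(320000\,k)^2$ and $H\geq n^2$, and put
\[
r:=\frac{160000\,k}{\sqrt n}\leq\frac12,\qquad\kappa:=\frac{5r^2}n,\qquad
t_0:=\Big\lfloor\frac1{2\kappa}\Big\rfloor=\Theta\Big(\frac{n^2}{k^2}\Big).
\]
For $\xi\in(-1,1)^n$, define
\[
x(\xi):=o+\frac\xi{4n},\qquad\psi(\xi):=1+\frac1n\sum_i\ln(1-\xi_i^2),\qquad
\delta_i:=1-|\xi_i|.
\]
For $\psi(\xi)\geq0$, $0\leq y\leq H$ and $n^2\leq s\leq H$, let $E(\xi,y,s)$ be
the ellipsoid that consists of the points
\[
\Big(x(\xi+u),\ y+\frac s2\nabla\psi(\xi)^Tu+\frac{sr^2}{2n}\sigma\Big)
\qquad\text{with}\qquad\sum_i\Big(\frac{u_i}{r\delta_i}\Big)^2+\sigma^2\leq1.
\]
These ellipsoids form a compact family $\mathcal E$.

Each of them has half-width at least $2k$ in every nonzero direction
$(w,w_0)\in\Gamma^*\times\Z$. Indeed, if $w_0\neq0$, the half-width is at least
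$sr^2/(2n)\geq2k$. Suppose that $w_0=0$. From $\psi(\xi)\geq0$ and
$2\delta_i\geq1-\xi_i^2$ we get $\prod_i\delta_i\geq(2e)^{-n}\geq e^{-2n}$. So, by
Lemma~\ref{lem:lattice}(ii), the half-width is
\[
\frac r{4n}\Big(\sum_i\delta_i^2w_i^2\Big)^{1/2}\geq\frac{rL\sqrt n}{4n}=2k.
\]

\begin{lemma}\label{lem:slow}
Let $K_0=P_H,K_1,K_2,\ldots$ be convex sets that contain $T\times[-H,0]$. Suppose
that $K_{t+1}$ contains the center of every $E\in\mathcal E$ with
$E\subseteq K_t$. Then $(o,4^{-j}H)\in K_{jt_0}$ for every $j\geq1$ with
$4^{j-1}\leq H/n^2$.
\end{lemma}
\begin{proof}
It is enough to show that $(o,s)\in K_{t_1}$ and $n^2\leq s\leq H$ imply
$(o,s/4)\in K_{t_1+t_0}$. Let
\[
R_t:=\Big\{(x(\xi),y) \,:\, \xi\in(-1,1)^n\text{ and }
0<y\leq\frac s2\big(\psi(\xi)-t\kappa\big)\Big\}.
\]
Since $(o,s/4)\in R_{t_0}$, it suffices to prove that $R_t\subseteq K_{t_1+t}$ for
all $t\geq0$.

For $t=0$, note that $2x(\xi)-o\in[0,1/n]^n\subseteq T$. By convexity, $K_{t_1}$
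contains $(x(\xi),s/2)$ as well as $(x(\xi),0)$. As $\psi\leq1$, it contains
$R_0$.

Assume the claim for $t$, and let $(x(\xi),y)\in R_{t+1}$. Then $\psi(\xi)>0$, so
this point is the center of $E(\xi,y,s)\in\mathcal E$. Let $(x(\xi+u),y')$ be any
point of this ellipsoid. We have $|u_i|\leq\delta_i/2$, so $\xi+u\in(-1,1)^n$. The
function $\ln(1-\zeta^2)$ has first derivative at most $1/\delta_i$ in absolute
value at $\xi_i$, and second derivative at least $-8/\delta_i^2$ between $\xi_i$
and $\xi_i+u_i$. Hence
\[
|\nabla\psi(\xi)^Tu|\leq\frac r{\sqrt n}\qquad\text{and}\qquad
\psi(\xi+u)\geq\psi(\xi)+\nabla\psi(\xi)^Tu-\frac{4r^2}n\,.
\]
The first inequality gives $y'\geq-s\geq-H$. The second one gives
\[
y'\leq\frac s2\Big(\psi(\xi)-(t+1)\kappa+\nabla\psi(\xi)^Tu+\frac{r^2}n\Big)
\leq\frac s2\big(\psi(\xi+u)-t\kappa\big).
\]
So $(x(\xi+u),y')$ lies in the prism if $y'\leq0$, and in $R_t$ otherwise. Thus
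$E(\xi,y,s)\subseteq K_{t_1+t}$, and its center belongs to $K_{t_1+t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The vectors $a/p,e_2,\ldots,e_n$ form a basis of $\Gamma$, which we use to identify
$\Gamma\times\Z$ with $\Z^{n+1}$. After multiplication by $p$, the inequalities of
$P_H$ have integer data in these coordinates, with matrix entries at most
$2nHp\leq n\cdot n!\cdot H$ in absolute value. Let $Z$ be given by
Lemma~\ref{lem:protect} for the family $\mathcal E$, and apply
Lemma~\ref{lem:embed} to $P_H$ and $Z$. A set that contains an ellipsoid of
$\mathcal E$ $k$-protects its center, so the sets $K_t$ satisfy the hypotheses of
Lemma~\ref{lem:slow}. As $H\geq n^4$, we can take
$j=\lfloor\log_4\sqrt H\rfloor+1\geq\frac14\log_2H$. Then $K_{jt_0}$ contains a
point with $y>0$, and so the rank is larger than $jt_0$.
\end{proof}

\bigskip
The same construction shows that the rate in Theorem~\ref{thm:mixed} is optimal
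for $d=1$, up to the factor $\ln(2m+2)$.

\begin{theorem}\label{thm:mixed_lower}
There is a constant $C_1$ such that, for every $n\geq C_1$, there is a rational
polytope $P$ defined by $2n+3$ inequalities in $n$ integer variables and one
continuous variable $y$, with the following property. The maximum of $y$ over the
mixed-integer points of $P$ is $0$, while for all $t\geq0$
\[
\max\{y \,:\, (x,y)\in P^{(t)}\}\geq4^{-\lceil C_1t/n^2\rceil}.
\]
\end{theorem}
\begin{proof}
Take $k=1$ above, identify $\Gamma$ with $\Z^n$, and let $y$ be continuous. Every
ellipsoid in $\mathcal E$ has half-width at least $2$ in the direction of each
split. So if its center lies in a split, then it is the midpoint of two points of
the ellipsoid outside that split. Therefore Lemma~\ref{lem:slow} applies to
$K_t=P_H^{(t)}$. Dividing $y$ by $H$ maps $P_H$ to $P:=P_1$ and commutes with the
split closure. Since $H$ can be arbitrarily large, $(o,4^{-j})\in P^{(jt_0)}$ for
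all $j\geq0$. As $t_0=\Theta(n^2)$, the theorem follows.
\end{proof}

\end{document}
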